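\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\tr}{^{\sf T}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bH}{\mathbf H}
\newcommand{\bg}{\mathbf g}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cX}{\mathcal X}

\title{Surrogate-Assisted High-dimensional Integrative Regression\\ with Arbitrarily Many Small Sites}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Surrogate outcomes collected at many institutions can make up for a shortage of gold-standard labels. Consider an $s$-sparse logistic model in dimension $p$, with $n$ labels and $N$ unlabeled subjects whose surrogates follow single index models with site-specific links. Writing $d=s\log p$, Liu, Liu, Guo and Cai obtained the rate $n^{-1/2}+(d/N)^{1/2}$ when every site holds at least of order $d^6$ subjects. We develop LACE, for {\bf L}ink-{\bf A}nnihilating {\bf C}ontrast {\bf E}stimation, which needs no more labels than their method and only a constant number of subjects per site. For post hoc surrogates, which motivated their work, a cross-ratio identity eliminates all site-specific parameters from any four subjects. LACE then attains the rate $(d/N)^{1/2}$ for any number of sites, without the term $n^{-1/2}$. For general $\nu$-smooth links and average site size $K$, it attains $n^{-1/2}+(d/N)^{1/2}+\{d/(NK^\nu)\}^{1/3}$. We prove a nearly matching lower bound that applies even when the individual data are pooled. It shows that the exponent $1/3$ is optimal, and that the direction can be estimated at the pooled rate exactly when the number of sites is $O(dK^{2\nu-1})$. The unlabeled data need only four moments, and their design need not be smooth.
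\end{abstract}

\section{Introduction}

\subsection{Background}

In electronic health records, true disease status is usually known only for the few patients whose charts have been reviewed. Diagnostic codes and similar surrogates are available for everyone, but their relation to the disease depends on who recorded them. It is therefore natural to give each source its own surrogate model.

When the sources are a few large biobanks, each of these models can be estimated accurately. When they are clinics or individual physicians, none can, and the errors do not average out over sources. This is an incidental parameter problem \citep{ns} in which the incidental parameters are functions. We study how much a risk model can gain from surrogates in this situation.

\subsection{Problem Setup}

We use the model of \citet{sash}. A coordinating site $0$ holds $n$ independent copies of $(Y,X)$, with $Y\in\{0,1\}$ and $X\in\R^p$. Site $m\in\{1,\ldots,M\}$ holds $N_m$ independent copies of $(S,X)$, where $S$ is a surrogate for the unobserved $Y$. The samples are independent, and $\Pb_m$ and $\E_m$ refer to site $m$. We assume
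\begin{align}
\Pb_m(Y=1\mid X)&=g(\alpha_m+\beta_0\tr X),\qquad g(t)=e^t/(1+e^t), &&0\le m\le M,\label{eq:logit}\\
\E_m(S\mid X)&=f_m(\gamma_0\tr X),\qquad \gamma_0=\beta_0/\|\beta_0\|_2, &&1\le m\le M.\label{eq:sim}
\end{align}
The vector $\beta_0$ has at most $s$ nonzero entries. The links $f_m$ of the single index model (SIM) \eqref{eq:sim} and the laws of $X$ are unknown and vary across sites. Put
\[
N=\sum_{m=1}^MN_m,\qquad K=N/M,\qquad d=s\log p .
\]

The leading example is the \emph{post hoc} surrogate, for which $S$ is independent of $X$ given $Y$. Both the simulations and the diabetes study of \citet{sash} use surrogates of this type. We need only its consequence
\begin{equation}\label{eq:posthoc}
\E_m(S\mid X,Y)=\mu_m+b_mY ,
\end{equation}
with $\mu_m$ and $b_m$ unknown. Together with \eqref{eq:logit}, this implies \eqref{eq:sim}.

The main theorem of \citet[Theorem 2]{sash} states that their estimator SASH satisfies
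\begin{equation}\label{eq:sash}
\|\widehat\beta-\beta_0\|_2\lesssim n^{-1/2}+(d/N)^{1/2},
\end{equation}
with an $\ell_1$ bound larger by a factor $\sqrt s$. It assumes $d=o(n\beta_{01}^2)$ for a prespecified coordinate $\beta_{01}$, three bounded derivatives of each link, sub-Gaussian data, a smooth design, and $N_m\gtrsim\{s\log(p\vee N_m)\}^6$ at every site.

The statement places no explicit limit on $M$. Its proof, however, absorbs a smoothing bias of order at least $(d/N_m)^{3/5}$ into $(d/N)^{1/2}$. For sites of equal size, this step requires $M\lesssim(K/d)^{1/5}$.

\subsection{Related Literature}

High-dimensional surrogate-assisted regression at one site was studied by \citet{zhang} and \citet{hou}. For post hoc surrogates, it is known that the outcome model can be identified from error-prone outcomes \citep{hausman,hong}, and \citet{song} treat high dimensions with known error rates. These analyses do not cover unknown error rates and intercepts that change after every few subjects.

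For the sparse SIM, \citet{neykov} use a Gaussian design, \citet{radchenko} analyzes a nonconvex criterion, and \citet{dai} give an efficient algorithm for monotone links with a nonparametric rate. \citet{tian} transfers sparse indices between sources with different links, using estimates of the score function of each design. \citet{chen} allow heterogeneous links in low-dimensional panels of growing length. To our knowledge, \eqref{eq:sash} is the best available guarantee for \eqref{eq:logit}--\eqref{eq:sim} with unknown non-Gaussian designs.

Technically, our work draws on three lines of research. The first removes fixed effects through exact moment conditions \citep{bonhomme}, including conditions of determinant form \citep{davezies}. The second is iterative hard thresholding \citep{jain} with coordinatewise robust gradients \citep{llc}. The third removes a nuisance function by differencing \citep{yatchew,han}. In particular, \citet{al} and \citet{dobriban} recently combined a very close pair of observations with a polynomial correction to estimate a variance under rough design. Our SIM score uses their two-scale idea.

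Our lower bound also follows the plan of \citet{al}. We truncate cardinal polynomials, represent them as sums of products, absorb the signed terms into a prior on design densities, and reweight that prior to cancel the normalizing constant.

\subsection{Our Contribution}

We first improve the rate \eqref{eq:sash} for post hoc surrogates. Its term $n^{-1/2}$ dominates once $N\gg nd$, and further unlabeled data then bring no gain. Theorem \ref{thm:post} removes this term and attains the rate that would be optimal if all $N$ subjects were labeled. It needs four subjects per site and places no limit on $M$.

For the general model \eqref{eq:sim}, Theorem \ref{thm:sim} gives a rate for every $M$. With three derivatives, it yields \eqref{eq:sash} whenever every site has six subjects and $M\lesssim dK^5$. These conditions replace $N_m\gtrsim d^6$ and $M\lesssim(K/d)^{1/5}$. No strong coordinate has to be specified in advance. The tail conditions on the unlabeled data reduce to fourth moments, which covers count surrogates.

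Theorem \ref{thm:lower} shows that this range of $M$ is sharp for estimating the direction, and it identifies the minimax exponent beyond that range. Two features distinguish the argument from variance estimation. The parameter moves the interpolation nodes, and a single prior on the design must serve exponentially many sparse alternatives. Lemma \ref{lem:match} handles both by matching likelihoods exactly over a continuum of shifts.

\section{Method}

\subsection{Outline of LACE}

LACE never estimates a link accurately. It divides each site into groups and computes from each group a score in which the link cancels, exactly or nearly. The version LACE-P is for post hoc surrogates and has target $\theta^*=\beta_0$. The version LACE-S is for the general SIM and has target $\theta^*=\gamma_0$. The supervised start and the final refit in Algorithm \ref{alg:1} are taken from SASH.

\begin{algorithm}[htb]
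\caption{Outline of LACE.}\label{alg:1}
\textbf{Step I}: Compute a sparse starting value from half of the labeled sample.

\smallskip
\textbf{Step II}: In each of $T$ rounds, collect clipped scores from previously unused groups and take one thresholded step.

\smallskip
\textbf{Step III} (LACE-S only): Estimate $\|\beta_0\|_2$ from the other half of the labeled sample.
\end{algorithm}

Let $\delta$ be a small constant and $\bar s=\lceil s/\delta\rceil$. The map $\mathcal H$ keeps the $\bar s$ entries of a vector that are largest in absolute value and sets the others to zero. We write $[x]_\tau$ for the coordinatewise clipping of $x$ to $[-\tau,\tau]$.

\subsection{Details of the main steps}

\paragraph{Step I.} Fit the logistic Lasso to the first half of the labeled sample, with penalty $C(\log p/n)^{1/2}(|\alpha|+\|\beta\|_1)$. Apply $\mathcal H$ to the slope vector to obtain $\widetilde\beta$. Start LACE-P at $\theta_{[0]}=\widetilde\beta$ and LACE-S at $\theta_{[0]}=\widetilde\beta/\|\widetilde\beta\|_2$.

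\paragraph{Step II.} Site $m$ forms $\lfloor N_m/(k+2)\rfloor$ disjoint groups of $k+2$ subjects, with $k$ given in Section \ref{sec:tune}. Each group defines a score $Z(\theta)\in\R^p$.

\emph{The score of LACE-P.} Here a group has four subjects. For $u,w\in\R^4$, with products taken entrywise, let
\[
\cD(u,w)=\det[\mathbf 1,u,w,uw].
\]
For vectors with distinct entries, this determinant vanishes exactly when $u$ and $w$ have the same cross-ratio. Put $\mathbf S=(S_i)_{i\le4}$ and $\bg_\beta=(g(\beta\tr X_i))_{i\le4}$.

\begin{proposition}\label{prop:cross}
Under \eqref{eq:logit} and \eqref{eq:posthoc}, for every $\beta$,
\[
\E_m\{\cD(\bg_\beta,\mathbf S)\mid X_1,\ldots,X_4\}=W_m\,\cD(\bg_\beta,\bg_{\beta_0}),\qquad
W_m=\frac{b_m^2e^{2\alpha_m}}{\prod_{i=1}^4\{1+(e^{\alpha_m}-1)g(\beta_0\tr X_i)\}} .
\]
\end{proposition}

The right side vanishes at $\beta=\beta_0$, and the site enters only through the nonnegative factor $W_m$. We therefore set
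\begin{equation}\label{eq:ZP}
Z(\beta)=D(\beta)\,\cD(\bg_\beta,\mathbf S),\qquad
D_j(\beta)=\det\big[\mathbf 1,\ \bg_\beta,\ \bg_\beta(\mathbf 1-\bg_\beta)(X_{ij})_{i\le4},\ \bg_\beta^2\big].
\end{equation}

\emph{The score of LACE-S.} Let $\nu\ge2$ be the smoothness of the links and $\ell=\lceil\nu\rceil$. For a unit vector $\gamma$, put $U_i=\gamma\tr X_i$. Partition $\R$ into \emph{bins} $B$ of length $\delta$, and each bin into $k$ \emph{cells} $I$ of length $b=\delta/k$. Two subjects of the group, marked by primes, serve as pilots and give the weights
\[
w_B=\delta^{-3}\,1\{U',U''\in B\}\operatorname{sgn}(U'-U'')\,[S'-S'']_{\delta^{-3}} .
\]

For the other $k$ subjects, write $i\in I$ when $U_i\in I$. A cell is \emph{active} if it contains exactly $\ell+1$ of them, two of which have indices within $\eta b$ of each other. Here $\eta\in(0,1]$ is a tuning parameter. In an active cell, let $(c_i)_{i\in I}$ be a unit vector with $\sum_{i\in I}c_iU_i^r=0$ for $0\le r<\ell$. Set
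\begin{equation}\label{eq:ZS}
Z(\gamma)=\frac1{k\delta^\ell\eta}\sum_Bw_B\sum_{\text{active }I\subset B}D_I\sum_{i\in I}c_iS_i,\qquad D_I=\sum_{i\in I}c_iX_i .
\end{equation}

\begin{remark}
The weight $w_B$ is not consistent for any quantity. It only has to have roughly the sign of $f_m'$ on average. The contrast $(c_i)$ alone controls the bias, and this is why small sites suffice.
\end{remark}

\emph{The iteration.} In round $t=0,\ldots,T-1$, each unused group is called independently with probability $\pi_t$. Each site returns the sum of its clipped scores, and site $0$ computes
\begin{equation}\label{eq:update}
\widehat Z_t=\frac1{G_t}\sum_{\text{called groups}}[Z(\theta_{[t]})]_{\tau_t},\qquad G_t=\frac{\pi_tN}{k+2},\qquad
\theta_{[t+1]}=\mathcal H(\theta_{[t]}+\zeta\widehat Z_t).
\end{equation}
LACE-S also rescales $\theta_{[t+1]}$ to unit length. LACE-P returns $\widehat\beta=\theta_{[T]}$.

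\paragraph{Step III.} LACE-S sets $\widehat\gamma=\theta_{[T]}$ and fits a logistic regression of $Y$ on $(1,\widehat\gamma\tr X)$ to the second half of the labeled sample. It returns $\widehat\beta$ equal to $\widehat\gamma$ times the fitted slope, or zero if no fit exists.

\subsection{Tuning strategy}\label{sec:tune}

For LACE-P, take $k=2$ and $\eta=1$. For LACE-S, take
\[
K_*=\min\{K,(N/d)^{1/(2\nu)}\},\qquad k=\max\{\ell+1,\lfloor\delta K_*\rfloor\},\qquad \eta=(K_*^{2\nu}d/N)^{1/3}.
\]
In both cases put $\psi=\{d/(N\eta)\}^{1/2}$. For LACE-S, this choice balances noise and bias, since
\begin{equation}\label{eq:psi}
\psi=\eta K_*^{-\nu}=\max\Big\{\Big(\frac dN\Big)^{1/2},\Big(\frac d{NK^\nu}\Big)^{1/3}\Big\}.
\end{equation}

Choose a bound $\rho$ on the starting error such that
\begin{equation}\label{eq:rho}
\frac{C_0(d/n)^{1/2}}{\min(1,\|\beta_0\|_2)}\le\rho\le\rho_0 .
\end{equation}
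Let $r_t=\rho(1-\vartheta)^t$. Let $T$ be the largest $t\ge0$ with $r_t\ge C_1\psi$, or $0$ if there is none. Finally, set
\[
\pi_t=\frac{\delta}{2(T-t)^2},\qquad \sigma_t^2=\frac{1+kr_t^2}{k\eta},\qquad x_t=3(T-t)\log p,\qquad \tau_t=\sigma_t(G_t/x_t)^{1/2}.
\]
The constants $C_0,C_1,\delta,\zeta,\vartheta,\rho_0$ are fixed in the proofs. They depend only on $\nu$ and on the constant $\kappa$ below.

Step II takes $O(\log N)$ rounds, in each of which a site sends one $p$-vector. Every subject is used at most once, so the scores and updates cost $O(Np+N\log N)$ operations in total.

\section{Theoretical Results}

\subsection{Notations and Assumptions}

Fix $\kappa\ge1$ and $\nu\ge2$, and let $p\ge2$. Let $\Sp(r)$ be the set of unit vectors with at most $r$ nonzero entries, and let $\Gamma=\{\gamma\in\Sp(\bar s):\|\gamma-\gamma_0\|_2\le\rho\}$. Write $\bar\E=\sum_{m\ge1}(N_m/N)\E_m$ for the pooled expectation and $\varepsilon=S-f_m(\gamma_0\tr X)$. Constants $c$ and $C$ depend only on $(\kappa,\nu)$.

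\begin{assumption}\label{a:lab}
We have $0<\|\beta_0\|_2\le\kappa$ and $\E_0\exp\{(v\tr X)^2/\kappa^2\}\le2$ for all unit $v$. With $\widetilde X=(1,X\tr)\tr$, the smallest eigenvalue of $\E_0\{g'(\alpha_0+\beta_0\tr X)\widetilde X\widetilde X\tr\}$ is at least $1/\kappa$.
\end{assumption}

\begin{assumption}\label{a:link}
For every $m\ge1$, $|f_m^{(j)}|\le\kappa$ for $1\le j<\ell$, and $|f_m^{(\ell-1)}(t)-f_m^{(\ell-1)}(t')|\le\kappa|t-t'|^{\nu-\ell+1}$ for all $t,t'$.
\end{assumption}

\begin{assumption}\label{a:mom}
For every $m\ge1$, $\E_m\varepsilon^4\le\kappa$. For every $v\in\Sp(4\bar s)$, $\bar\E(v\tr X)^4\le\kappa$.
\end{assumption}

\begin{assumption}\label{a:curv}
For every $\gamma\in\Gamma$, the index $\gamma\tr X$ has a density bounded by $\kappa$ at each site $m\ge1$, and
\[
\bar\E\{f_m'(\gamma\tr X)^2\Var_m(v\tr X\mid\gamma\tr X)\}\ge1/\kappa\qquad\text{for all }v\in\Sp(4\bar s)\text{ with }v\perp\gamma .
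\]
\end{assumption}

The last assumption is used only for LACE-P.

\begin{assumption}\label{a:post}
Condition \eqref{eq:posthoc} holds with $|\alpha_m|\le\kappa$ and $|b_m|\le\kappa$ for $m\ge1$, and $\|\beta_0\|_2\ge1/\kappa$.
\end{assumption}

\begin{remark}
The hypotheses of \citet[Theorem 2]{sash} imply Assumptions \ref{a:lab}--\ref{a:curv} with $\nu=3$ and some $\rho$ satisfying \eqref{eq:rho}; see Appendix \ref{app:just}. We drop their lower bound on the index density and all their smoothness conditions on the design. Curvature is needed only on average. Thus some sites may have useless surrogates, and a covariate may be constant within some sites.
\end{remark}

\subsection{Convergence Rates}

We begin with a standard bound for the starting value.

\begin{lemma}[Initial estimator]\label{lem:init}
Under \eqref{eq:logit}, \eqref{eq:rho} and Assumption \ref{a:lab}, $\|\theta_{[0]}-\theta^*\|_2\le\rho$ with probability at least $1-2/p$.
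\end{lemma}

\begin{theorem}[Post hoc surrogates]\label{thm:post}
Suppose that \eqref{eq:logit}, \eqref{eq:rho} and Assumptions \ref{a:lab}--\ref{a:post} hold, with Assumption \ref{a:curv} required only at $\gamma=\gamma_0$. Let $M$ be arbitrary and $N_m\ge4$ for all $m\ge1$. With probability at least $1-C/p$, LACE-P satisfies
\[
\|\widehat\beta-\beta_0\|_2\le C\sqrt{\frac{s\log p}N},\qquad \|\widehat\beta-\beta_0\|_1\le Cs\sqrt{\frac{\log p}N}.
\]
\end{theorem}

Here the labels serve only to start the algorithm, and $n\ge Cs\log p$ of them suffice. The signs of the $b_m$ need not be known or agree. When $N\gg nd$, the bound is smaller than \eqref{eq:sash} by a factor of order $\{N/(nd)\}^{1/2}$.

\begin{theorem}[General links]\label{thm:sim}
Suppose that \eqref{eq:logit}, \eqref{eq:sim}, \eqref{eq:rho} and Assumptions \ref{a:lab}--\ref{a:curv} hold. Let $M$ be arbitrary and $N_m\ge\lceil\nu\rceil+3$ for all $m\ge1$. Put
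\[
\psi_\rho=\min\bigg\{\rho,\ \sqrt{\frac{s\log p}N}+\Big(\frac{s\log p}{NK^\nu}\Big)^{1/3}\bigg\}.
\]
For $1\le u\le\rho_0\sqrt n$, with probability at least $1-C/p-C/u^2$, LACE-S satisfies
\[
\|\widehat\gamma-\gamma_0\|_2\le C\psi_\rho,\qquad \|\widehat\beta-\beta_0\|_2\le C(un^{-1/2}+\psi_\rho).
\]
The $\ell_1$ errors are at most $C\sqrt s$ times these bounds.
\end{theorem}

The cube-root term is at most of the order of the square-root term exactly when $M\lesssim dK^{2\nu-1}$. For bounded $M$ this always holds, so $s\log p$ may be as large as a small multiple of $\min(n,N)$. At the other extreme, sites of bounded size give the rate $(s\log p/N)^{1/3}$ for the direction.

\subsection{Comparison with IPD Estimators}

We now compare LACE with every estimator that has access to the individual participant data (IPD). Let $\mathcal P$ be the class of models satisfying \eqref{eq:logit}, \eqref{eq:sim} and Assumptions \ref{a:lab}--\ref{a:curv}, with $1\le\|\beta_0\|_2\le2$ and $\rho=C_0(d/n)^{1/2}\le\rho_0$. Define
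\[
R=\max\Big\{1,\frac M{dK^{2\nu-1}}\Big\},
\]
so that the rate \eqref{eq:psi} equals $(d/N)^{1/2}R^{1/6}$.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $N_m=K$ for all $m\ge1$, and let $\kappa$ exceed a constant depending on $\nu$. Suppose that $2\le s\le\sqrt p$, $p\ge C$ and $N\ge Cs^3\log p$. For every $\varsigma>0$ there is $c_\varsigma>0$, depending only on $(\kappa,\nu,\varsigma)$, such that
\[
\inf_{\widehat\beta}\sup_{\mathcal P}\Pb\bigg(\|\widehat\beta-\beta_0\|_2\ge c_\varsigma\bigg[\frac1{\sqrt n}+\min\bigg\{\sqrt{\frac dn},\ \sqrt{\frac dN}\,R^{1/6-\varsigma}\bigg\}\bigg]\bigg)\ge\frac14 .
\]
The same bound without the term $n^{-1/2}$ holds for estimating $\gamma_0$. On the subclass satisfying Assumption \ref{a:post}, the display holds with threshold $c\{d/(n+N)\}^{1/2}$.
\end{theorem}

Under these conditions, LACE-P is minimax optimal for $n\le N$. LACE-S is optimal up to a constant when $R$ is bounded, and up to an arbitrarily small power of $R$ otherwise. If $n=o(N)$, the direction can be estimated at the rate $(d/N)^{1/2}$ over $\mathcal P$ if and only if $M=O(dK^{2\nu-1})$.

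The comparison also shows what is lost by treating a post hoc surrogate as a general SIM. Both the label term and the cube-root term come from that relaxation.

\section{Conclusion and Discussion}

Cancelling the link within small groups lets surrogate-assisted regression work with sites of constant size. For post hoc surrogates the resulting rate is that of fully labeled data. For general links there is a sharp limit on the number of sites, beyond which a cube-root rate takes over.

The results have several limitations. The factor $R^\varsigma$ separates our bounds for general links. The cube-root lower bound uses rough designs whose curvature holds only on average, so it does not apply to the smaller class of \citet{sash}. LACE uses logarithmically many rounds of $p$-vectors, whereas SASH uses one round of $p\times p$ matrices. Only the sum of the messages is needed, but we make no formal privacy claim. Finally, the tuning uses $s$, $\nu$ and $\kappa$, the constants are not optimized, and we have not studied the method numerically.

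\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proof of the Main Theorems}

\subsection{Proof Outline}

\begin{enumerate}
\item[S1] Lemmas \ref{lem:P} and \ref{lem:S} show that the mean of each score is nearly linear in the current error, and they bound its second moment.
\item[S2] These properties make every round of \eqref{eq:update} a contraction, which gives Theorems \ref{thm:post} and \ref{thm:sim}.
\item[S3] Lemma \ref{lem:match} correlates the design with the link so that a shift of the index is visible only at unusually close observations.
\item[S4] We give each site its own direction of shift and apply Fano's inequality to obtain Theorem \ref{thm:lower}.
\end{enumerate}

In the proofs of the upper bounds, $c$ and $C$ do not depend on $\delta$, whereas $C_\delta$ may. An unmarked norm is Euclidean.

\subsection{Proof of Theorems \ref{thm:post} and \ref{thm:sim}}\label{app:upper}

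Call weights $(\varpi_m)_{m\ge1}$ \emph{admissible} if
\[
0\le\varpi_m\le N_m/N,\qquad \sum_m\{N_m/(2N)-\varpi_m\}_+\le3\delta .
\]
Let $\theta$ be $\bar s$-sparse, and of unit length for LACE-S. Put $\Delta=\theta^*-\theta$ and suppose $\|\Delta\|\le\rho$. For admissible weights, Lemmas \ref{lem:P} and \ref{lem:S} provide a symmetric matrix $\bH$ such that, for $v\in\Sp(3\bar s)$ and $j\le p$,
\begin{gather}
c_H\le v\tr\bH v\le C_H,\label{eq:H}\\
\Big|v\tr\Big\{\sum_m\varpi_m\E_mZ(\theta)-\bH\Delta\Big\}\Big|\le C\delta\|\Delta\|+C_\delta(\|\Delta\|^2+\psi),\label{eq:mean}\\
\sum_m\varpi_m\E_mZ_j(\theta)^2\le C_\delta\frac{1+k\|\Delta\|^2}{k\eta}.\label{eq:var}
\end{gather}
For LACE-S, $\bH\theta=0$ and \eqref{eq:H} is asserted for $v\perp\theta$. The constants $c_H$ and $C_H$ do not depend on $\delta$. Set $\zeta=1/C_H$ and $\vartheta=c_H/(4C_H)$.

We prove by induction that $\|\theta_{[t]}-\theta^*\|\le r_t$ for $t\le T$. Lemma \ref{lem:init} covers $t=0$. We may therefore suppose $T\ge1$, so that $\psi\le\rho/C_1\le1/C_1$. In both versions $N\psi^2\ge d$ and $k+2\le C/\psi$. For LACE-S the latter follows from $K_*\le K_*^\nu=\eta/\psi$.

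\paragraph{The unused groups.} There are at most $N/(k+2)$ groups. Each is called at some time with probability at most $\sum_t\pi_t\le\delta$, independently of the others. Also $N/(k+2)\ge cd/\psi\ge cC_1d$. By Chernoff's inequality, for large $C_1$, at most $2\delta N$ subjects are ever used, except with probability $p^{-2}$.

Let $N\varpi_m$ be the number of subjects in unused groups at site $m$. Initially $\varpi_m\ge N_m/(2N)$ whenever $N_m\ge k+2$. Smaller sites occur only in LACE-S with $k>\ell+1$, and they then hold at most $M(k+2)\le2\delta N$ subjects. Hence the weights are admissible in every round on the event above.

\paragraph{The stochastic error.} Condition on the history before round $t$. Suppose that the weights are admissible and that $\|\theta_{[t]}-\theta^*\|\le r_t$. The calls are independent of the data, so the unused groups are still independent with their original laws. Without clipping, $\widehat Z_t$ would have mean $\sum_m\varpi_m\E_mZ(\theta_{[t]})$.

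Since $|y-[y]_\tau|\le y^2/\tau$, \eqref{eq:var} bounds the clipping bias of each coordinate by $C_\delta\sigma_t^2/\tau_t$. Each coordinate of $G_t\widehat Z_t$ is a sum of independent terms bounded by $\tau_t$, with total variance at most $C_\delta G_t\sigma_t^2$. Bernstein's inequality gives, with probability at least $1-2pe^{-x_t}$,
\begin{equation}\label{eq:noise}
\sqrt{3\bar s}\,\Big\|\widehat Z_t-\sum_m\varpi_m\E_mZ(\theta_{[t]})\Big\|_\infty\le C_\delta\sigma_t\sqrt{\frac{sx_t}{G_t}}\le C_\delta(T-t)^{3/2}\psi(1+\sqrt k\,r_t).
\end{equation}
These failure probabilities sum to at most $3p^{-2}$. By the definition of $T$, we have $\psi\le r_t(1-\vartheta)^{T-t}/C_1$. Moreover $\psi\sqrt k\le C\sqrt\psi$. The right side of \eqref{eq:noise} is thus at most $C_\delta r_t/\sqrt{C_1}$.

\paragraph{The contraction.} For $x\in\R^p$, let $\cJ$ contain the support of $\theta^*$ and the coordinates kept by $\mathcal H$. Then
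\begin{equation}\label{eq:ht}
\|\mathcal H(x)-\theta^*\|\le\big[1+\{s/(\bar s-s)\}^{1/2}\big]\,\|(x-\theta^*)_\cJ\| .
\end{equation}
Indeed, at most $s$ entries of $x$ on the support of $\theta^*$ are dropped. If any is dropped, then at least $\bar s-s$ entries off that support are kept, each at least as large in absolute value. The dropped entries on the support therefore have squared norm at most $s\|(x-\theta^*)_\cJ\|^2/(\bar s-s)$, and \eqref{eq:ht} follows from the triangle inequality.

Take $x=\theta_{[t]}+\zeta\widehat Z_t$, and include the support of $\theta_{[t]}$ in $\cJ$, so that $|\cJ|\le3\bar s$. For LACE-S, the component of $\Delta=\theta^*-\theta_{[t]}$ along $\theta_{[t]}$ has length $\|\Delta\|^2/2$. In both versions, \eqref{eq:H} thus gives
\[
\|(\Delta-\zeta\bH\Delta)_\cJ\|\le(1-4\vartheta)r_t+r_t^2/2 .
\]
Combining this with \eqref{eq:mean} and \eqref{eq:noise},
\[
\|(x-\theta^*)_\cJ\|\le\big\{1-4\vartheta+C\delta+C_\delta(\rho_0+C_1^{-1/2})\big\}r_t .
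\]
Choose first $\delta$ small, and then $\rho_0$ small and $C_1$ large. We can thereby make the factor in braces at most $1-3\vartheta$, the factor in \eqref{eq:ht} at most $1+\vartheta$, and $\rho_0\le\vartheta$. Then $y=\mathcal H(x)$ satisfies $\|y-\theta^*\|\le(1-2\vartheta)r_t$.

For LACE-S, the identity
\[
\|y-\gamma_0\|^2=(\|y\|-1)^2+\|y\|\,\big\|y/\|y\|-\gamma_0\big\|^2
\]
shows that rescaling multiplies the error by at most $(1-\rho_0)^{-1/2}\le1+\vartheta$. This completes the induction.

Since $r_T\le\min(\rho,2C_1\psi)$, we have proved the $\ell_2$ bound of Theorem \ref{thm:post} and the bound on $\widehat\gamma$ in Theorem \ref{thm:sim}.

\paragraph{The refit.} Condition on $\widehat\gamma$. Put $V=(1,\widehat\gamma\tr X)\tr$ and $\phi_0=(\alpha_0,\|\beta_0\|)\tr$. Let $L(\phi)$ be the average logistic loss of $\phi\tr V$ on the second half of the labeled sample. We have
\[
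|\phi\tr V-\alpha_0-\beta_0\tr X|\le\|\phi-\phi_0\|\,\|V\|+\kappa|(\widehat\gamma-\gamma_0)\tr X| ,
\]
and both $g$ and $g'$ are $1$-Lipschitz. Assumption \ref{a:lab} and Chebyshev's inequality give, with probability at least $1-C/u^2$,
\[
\|\nabla L(\phi_0)\|\le un^{-1/2}+C\|\widehat\gamma-\gamma_0\|,\qquad
\lambda_{\min}\{\nabla^2L(\phi)\}\ge\frac1{2\kappa}-C\|\phi-\phi_0\|-C\rho\quad\text{for all }\phi .
\]
Thus $L$ is strongly convex on a ball of constant radius about $\phi_0$, and its gradient at $\phi_0$ is at most $C\rho_0$. For small $\rho_0$, its minimizer lies within $C\|\nabla L(\phi_0)\|$ of $\phi_0$. This proves the bound on $\widehat\beta$.

All the error vectors have at most $\bar s+s$ nonzero entries, so the $\ell_1$ bounds follow. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Throughout, site $0$ has $X\sim N(0,I_p)$ and $\alpha_0=0$. The labeled sample then contributes at most $n\|\beta-\beta'\|^2/8$ to the Kullback--Leibler divergence between models with coefficients $\beta$ and $\beta'$.

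Split $\R^{p-1}$ into $s-1$ blocks of at least $\sqrt p$ coordinates, and select one coordinate from each. The Gilbert--Varshamov bound gives a set $\mathcal V$ of $(s-1)$-sparse unit vectors, at mutual distance at least $1$, with $\log|\mathcal V|\ge cd$. For $0<\varrho\le\rho$ put $\beta_v=(1,\varrho v\tr)\tr$.

Let $Q_v$ be a mixture of data laws in $\mathcal P$ with $\beta_0=\beta_v$. By Fano's inequality, if some law $Q$ satisfies
\begin{equation}\label{eq:fano}
|\mathcal V|^{-1}\sum_v{\rm KL}(Q_v,Q)\le\tfrac14\log|\mathcal V|,
\end{equation}
then every estimator of $\beta_0$ or $\gamma_0$ has error at least $\varrho/4$ with probability at least $1/2$ under some model in $\mathcal P$.

\paragraph{The parametric terms.} Let all sites have $X\sim N(0,I_p)$, $\alpha_m=0$ and $S=Y$. These models satisfy Assumptions \ref{a:lab}--\ref{a:post}. Condition \eqref{eq:fano} holds for $\varrho=c\{d/(n+N)\}^{1/2}$, with $Q$ the law at $\varrho=0$. This proves the last assertion, and it gives the second term of the bound when $R=1$.

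Next, keep the surrogates Bernoulli with mean $g(X_1)$, and compare $\beta_0=(1,0,\ldots,0)\tr$ with $(1+cn^{-1/2})\beta_0$. Only the labels distinguish these two models, so Le Cam's two-point bound gives the term $n^{-1/2}$.

It remains to prove the second term when $R>1$. We use the following lemma, proved in Appendix \ref{app:match}. Constants with subscript $L$ may also depend on $L$.

\begin{lemma}\label{lem:match}
Fix an integer $L\ge2$ and a grid $\cE=\{0,c_L,\ldots,Lc_L\}^L$. For $e\in\R^L$, let $P_e(t)=\sum_{r=1}^Le_rt^{r-1}$. Let $\cX=[1/8,7/8]\times\{0,1\}$ and $\lambda\in[0,1]$. Let $h\ge2$ be an integer and $z_*=c_L'2^{-h}h^{-L}$, with $c_L'$ sufficiently small.

There are a discrete law $\Pi$ on functions $q:\cX\to[1,3]$ and, for each $|z|\le z_*$, a conditional law $\Pi_z(e\mid q)$ on $\cE$, with the following property. For any $k\le L$ points $x_i=(t_i,a_i)\in\cX$, there is a map $e\mapsto e'$ from $\cE$ to $\R^L$, depending on $(z,x)$, such that:
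\begin{enumerate}
\item[(i)] for every polynomial $\Phi$ of degree at most $L$, with $(q,e)$ drawn from $\Pi$ and $\Pi_z$,
\[
\frac{\E\{\Phi(e)\prod_iq(x_i)\}}{\E\prod_iq(x_i)}=\frac1{|\cE|}\sum_{e\in\cE}\Phi(e');
\]
\item[(ii)] for every $e\in\cE$ and $i\le k$,
\[
|za_i+P_{e'}(t_i+\lambda za_i)-P_e(t_i)|\le C_L|z|\,1\Big\{\prod_{j\ne i}|t_i-t_j|\le2^{-h}\Big\}.
\]
\end{enumerate}
\end{lemma}

\paragraph{The prior at one site.} Fix $L\ge\max(2,2\nu/\varsigma)$, and leave $h$ to be chosen. Divide $[0,1]$ into $J=\lceil K2^{3h/L}\rceil$ cells of length $b=1/J$, and put $\lambda=b^{\nu-1}$. Site $m$ has covariates
\[
X=(U,A\xi_m\tr)\tr,\qquad U\in[0,1],\quad A\in\{0,1\},
\]
where $\xi_m\in\{-1,1\}^{p-1}$ is a fixed vector chosen below. Then $\beta_v\tr X=U+\theta A$ with $\theta=\varrho v\tr\xi_m$. Put $z=\theta/b^\nu$. A subject in cell $j$ has local coordinates $x=(U/b-j+1,A)$.

Draw $(q_1,\ldots,q_J)$ with probability proportional to $\mathcal Z^K\prod_j\Pi(q_j)$, where $\mathcal Z=\sum_j\int_\cX q_j$. The integral uses Lebesgue measure times counting measure. Given these functions, a subject has density $q_j(x)/\mathcal Z$ at cell $j$ and local coordinates $x\in\cX$. Thus $U$ is supported on a set of measure $3/4$, and the density of $(U,A)$ lies in $[2/9,2]$ on its support.

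If $|z|\le z_*$, draw $e_j\sim\Pi_z(\cdot\mid q_j)$ independently over $j$. Otherwise draw the $e_j$ independently and uniformly from $\cE$.

Let $F_0:\R\to[1/3,2/3]$ be smooth, constant for large positive and negative arguments, and equal to $1/2+t/20$ on $[-2,2]$. Let $\varphi$ be smooth, compactly supported in $(0,1)$, and equal to $1$ on $[1/16,15/16]$. Choose the grid spacing $c_L$ so that $\varphi P_e$ and its first $\ell$ derivatives are bounded by $1/2$ for $e\in\cE$. The surrogate is Bernoulli with mean $F(\beta_v\tr X)$, where
\[
F(t)=F_0(t)+\frac{b^\nu}{20}\sum_{j=1}^J(\varphi P_{e_j})(t/b-j+1).
\]
We have $1/4\le F\le3/4$, and $F'\ge1/40$ on $[-2,2]$. The link $f_m(t)=F(\|\beta_v\|t)$ satisfies Assumption \ref{a:link}.

Making these draws independently over sites defines $Q_v$. Define $Q$ by the same law of the $q_j$, with $\varrho=0$ and independent uniform $e_j$. The covariates have the same law under $Q$ and every $Q_v$.

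\paragraph{The divergence at one site.} The factor $\mathcal Z^K$ cancels the normalization of the $K$ covariate densities. Given the covariates, the pairs $(q_j,e_j)$ are therefore independent over cells. The posterior of each is obtained by weighting its law under $\Pi$ and $\Pi_z$ by $\prod_{i\in\text{cell }j}q_j(x_i)$. Hence the conditional divergence is a sum over cells.

Suppose $|z|\le z_*$, where we may take $z_*\le1/16$. A subject in a cell with coefficient $e$ has mean response
\[
F_0(U_i)+b^\nu\{za_i+P_e(t_i+\lambda za_i)\}/20 .
\]
If the cell has $k\le L$ subjects, the probability of any response pattern is a polynomial in $e$ of degree at most $L$. By part (i) of the lemma, the responses follow a uniform mixture of product Bernoulli laws whose means are given by this formula with $e'$ in place of $e$. Under $Q$ they follow the uniform mixture with means $F_0(U_i)+b^\nu P_e(t_i)/20$.

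Call a subject \emph{crowded} if the indicator in part (ii) equals one. The two means agree at all other subjects, and they differ by at most $C_L|\theta|$ at crowded ones. In particular, both lie in $[0,1]$ when $c_L'$ is small. By convexity of the divergence, the cell contributes at most $C_L\theta^2$ per crowded subject.

In a cell with more than $L$ subjects, all possible means of a given subject are within $Cb^\nu$ of each other. Such a cell contributes at most $Cb^{2\nu}$ per subject.

Given the $q_j$, the subjects are independent with bounded density. A given subject thus lies in a cell with more than $L$ subjects with probability at most $C_L(Kb)^L\le C_L2^{-3h}$. Markov's inequality applied to $\prod_j|u_j|^{-1+1/h}$ gives
\[
\operatorname{Leb}\Big\{u\in[-1,1]^{k-1}:\prod_j|u_j|\le2^{-h}\Big\}\le2^{1-h}(2h)^{k-1}.
\]
Since $Kb\le1$, a given subject is crowded with probability at most $C_L2^{-h}h^L$. The divergence at the site is therefore at most
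\[
C_LK(\theta^22^{-h}h^L+b^{2\nu}2^{-3h})\qquad\text{if }|z|\le z_* .
\]
If $|z|>z_*$, the design and $F$ have the same joint prior under both laws. As $F$ is Lipschitz, the divergence is then at most $CK\theta^2$.

\paragraph{The choice of directions.} Let $\varrho\le z_*b^\nu/h$, and draw all entries of the $\xi_m$ as independent signs. Then $\E\theta^2=\varrho^2$, and Hoeffding's inequality gives $\E[\theta^21\{|\theta|>h\varrho\}]\le C\varrho^22^{-h}$. Averaged over $v$ and the signs, the total divergence of the unlabeled data is at most
\begin{equation}\label{eq:KL}
C_LNb^{2\nu}2^{-3h}\le C_LdR\,2^{-3h}.
\end{equation}

Since $R>1$, we have $K\le(N/d)^{1/2}$. So $M\ge(Nd)^{1/2}$ exceeds a large multiple of $s^2\log p$. We claim that, with probability at least $3/4$,
\begin{equation}\label{eq:signs}
\frac1M\sum_m(w\tr\xi_m)^2\ge\frac12,\qquad\frac1M\sum_m(w\tr\xi_m)^4\le64\qquad\text{for all }w\in\Sp(5\bar s).
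\end{equation}
For the first bound, Hoeffding's inequality shows that every entry of $M^{-1}\sum_m\xi_m\xi_m\tr-I$ is at most $1/(10\bar s)$ in absolute value with high probability.

For the second, $(w\tr\xi_m)^2\le5\bar s$ gives, for $j\ge2$,
\[
\E(w\tr\xi_m)^{4j}\le(5\bar s)^{j-2}\E(w\tr\xi_m)^{2j+4}\le C(C\bar s)^{j-2}j! .
\]
By Bernstein's inequality, the average for a fixed $w$ exceeds $4$ with probability at most $e^{-cM/\bar s}$. Take a union bound over $1/2$-nets on all supports, which have at most $(5p)^{5\bar s}$ points in total. Passing from the nets to all $w$ at most doubles the empirical $L^4$ norm. This proves the claim.

By Markov's inequality, we can now fix signs that satisfy \eqref{eq:signs} and for which the divergence averaged over $v$ is at most four times \eqref{eq:KL}.

\paragraph{Membership in $\mathcal P$.} Assumption \ref{a:mom} follows from \eqref{eq:signs}. Let $\gamma\in\Gamma$, so that $\|\gamma_{-1}\|\le2\rho$ and $\gamma_1\ge1/2$. Then
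\[
\gamma\tr X/\gamma_1=U+\theta_m'A,\qquad \theta_m'=\gamma_{-1}\tr\xi_m/\gamma_1,
\]
which has a bounded density.

If $|\theta_m'|\le1/4$, the supports of this variable under $A=0$ and $A=1$ overlap in a subset of $[0,1]$ of measure at least $3/2-5/4=1/4$. Both joint densities are at least $2/9$ there. Hence
\[
\E_m\{f_m'(\gamma\tr X)^2\Var_m(A\mid\gamma\tr X)\}\ge40^{-2}/36 .
\]

For $y\in\Sp(4\bar s)$ orthogonal to $\gamma$, put $w=y_{-1}-(y_1/\gamma_1)\gamma_{-1}$. This vector is $5\bar s$-sparse, has $\|w\|\ge1$, and satisfies
\[
\Var_m(y\tr X\mid\gamma\tr X)=(w\tr\xi_m)^2\Var_m(A\mid\gamma\tr X).
\]
By \eqref{eq:signs}, the sites with $|\theta_m'|>1/4$ form a fraction at most $C\rho^4$. By Cauchy--Schwarz, they contribute at most $C\rho^2\|w\|^2$ to $M^{-1}\sum_m(w\tr\xi_m)^2$. For small $\rho_0$, Assumption \ref{a:curv} follows with an absolute constant.

\paragraph{Conclusion.} Let $h\ge2$ be the least integer with $2^{3h}\ge C_L'R$, for a large $C_L'$. Take
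\[
\varrho=\min\{c(d/n)^{1/2},\ z_*b^\nu/h\}.
\]
Then \eqref{eq:KL} and the bound for the labels give \eqref{eq:fano}. Since $b\ge K^{-1}2^{-3h/L}/2$ and $K^{-\nu}=(dR/N)^{1/2}$,
\[
z_*b^\nu/h\ge c_LK^{-\nu}R^{-1/3-\nu/L}h^{-L-1}\ge c_\varsigma(d/N)^{1/2}R^{1/6-\varsigma}.
\]
Taking the larger of this lower bound and the one of order $n^{-1/2}$ completes the proof. \qed

\section{Auxiliary Proofs}

\subsection{Proof of Proposition \ref{prop:cross}}

A determinant is linear in each row, and the four rows are independent given the covariates. We may therefore replace $\mathbf S$ by its conditional mean $\mu_m\mathbf 1+b_mw$, where $w_i=g(\alpha_m+\beta_0\tr X_i)$. Column operations give $\cD(u,\mu_m\mathbf 1+b_mw)=b_m^2\cD(u,w)$.

Put $y=\mathbf 1+(e^{\alpha_m}-1)\bg_{\beta_0}$, so that $yw=e^{\alpha_m}\bg_{\beta_0}$. Multiplying row $i$ by $y_i$ gives
\[
\cD(u,w)\prod_iy_i=e^{2\alpha_m}\det[y,uy,\bg_{\beta_0},u\bg_{\beta_0}]=e^{2\alpha_m}\cD(u,\bg_{\beta_0}).
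\]
Now take $u=\bg_\beta$. \qed

\subsection{Proof of Lemma \ref{lem:init}}

With probability at least $1-1/p$, the sup norm of the loss gradient at $(\alpha_0,\beta_0)$ is at most half the penalty level. By convexity, the Lasso error $w$ then satisfies $\|w\|_1\le4\sqrt{s+1}\,\|w\|$.

Put $r=(C_0/4)(d/n)^{1/2}$ and $r'=4\sqrt{s+1}\,r$. Let $\Xi$ be the largest absolute deviation of the empirical excess loss from its mean over the $\ell_1$ ball of radius $r'$ about the truth. The loss is $1$-Lipschitz in the linear predictor. Symmetrization and the contraction inequality \citep[Lemma 6.3 and Theorem 4.12]{lt} give, for $x>0$,
\[
\E e^{x\Xi}\le\E\exp\Big(\frac{Cxr'}n\Big\|\sum_i\sigma_i\widetilde X_i\Big\|_\infty\Big)\le2(p+1)e^{Cx^2r'^2/n},
\]
where the $\sigma_i$ are independent signs. Thus $\Xi\le Cr(d/n)^{1/2}$ with probability at least $1-1/p$.

If $\|w\|>r$, then by convexity the penalized loss at displacement $rw/\|w\|$ is no larger than at the truth. The expected excess loss there is at least $r^2/(2\kappa)-Cr^3$. Hence
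\[
r^2/(2\kappa)-Cr^3\le Cr(d/n)^{1/2},
\]
which is impossible for large $C_0$ and small $\rho_0$. So $\|w\|\le r$, and \eqref{eq:ht} gives $\|\widetilde\beta-\beta_0\|\le2r$. The normalized vector is within $4r/\|\beta_0\|$ of $\gamma_0$. \qed

\subsection{Auxiliary Lemmas Used in Appendix \ref{app:upper}}

Write $\|\cdot\|_m$ for the $L^4(\Pb_m)$ norm. By H\"older's inequality and Assumption \ref{a:mom}, a product of at most four norms $\|v\tr X\|_m$, with each $v\in\Sp(4\bar s)$, has weighted average at most $C$ under any admissible weights. We use this whenever we average over sites. Note also that $f_m$ and $f_m'$ are $\kappa$-Lipschitz.

\begin{lemma}\label{lem:good}
There is $c_1>0$, depending only on $\kappa$, with the following property for small $\delta$. Let $\gamma$ satisfy the conditions in Assumption \ref{a:curv}, let $v\in\Sp(4\bar s)$ be orthogonal to $\gamma$, and let the weights be admissible. Put $V_m(t)=\Var_m(v\tr X\mid\gamma\tr X=t)$ and
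\[
A_m=\{t:|t|\le1/c_1,\ |f_m'(t)|\ge c_1,\ V_m(t)\ge c_1\}.
\]
Then the sites with $\Pb_m(\gamma\tr X\in A_m)\ge c_1$, which we call \emph{informative}, have total weight at least $c_1$.
\end{lemma}

\begin{proof}
We have $\bar\E V_m^2\le\kappa$, and the pooled probability of $|\gamma\tr X|>1/c_1$ is at most $\kappa c_1^4$. The complement of $A_m$ therefore contributes at most $\kappa^3c_1^2+\kappa c_1^2+\kappa^2c_1$ to $\bar\E(f_m'^2V_m)$. This is at most $1/(2\kappa)$ for small $c_1$.

By Cauchy--Schwarz, the pooled probability of $A_m$ is then at least $c_2=1/(4\kappa^7)$. Admissibility gives
\[
\sum_m\varpi_m\Pb_m(\gamma\tr X\in A_m)\ge c_2/2-3\delta\ge c_2/4 .
\]
As $\sum_m\varpi_m\le1$, the claim holds once $c_1\le c_2/8$.
\end{proof}

\begin{lemma}\label{lem:P}
Under the conditions of Theorem \ref{thm:post}, the score \eqref{eq:ZP} satisfies \eqref{eq:H}--\eqref{eq:var}.
\end{lemma}

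\begin{proof}
\emph{Mean.} The function $(t,t')\mapsto\cD(g(t),g(t'))$ on $\R^4\times\R^4$ has bounded derivatives of each order and vanishes at $t'=t$. Its derivative in $t'$ at that point, in the direction $y$, is
\[
\det[\mathbf 1,g(t),g'(t)y,g(t)^2]=:\sum_{i=1}^4\phi_i(t)y_i .
\]
Thus $D(\beta)=\sum_i\phi_i(t)X_i$ at $t_i=\beta\tr X_i$, and the $\phi_i$ are bounded and Lipschitz. Put $\bH_m=\E_m\{W_mD(\beta_0)D(\beta_0)\tr\}$, and note that $cb_m^2\le W_m\le C$. Proposition \ref{prop:cross} and Taylor's formula give
\[
|v\tr\{\E_mZ(\beta)-\bH_m\Delta\}|\le C\|v\tr X\|_m\|\Delta\tr X\|_m^2,\qquad v\tr\bH_mv\le C\|v\tr X\|_m^2 .
\]
With $\bH=\sum_m\varpi_m\bH_m$, this proves \eqref{eq:mean} and the upper bound in \eqref{eq:H}.

\emph{Second moment.} The quantity $\cD(\bg_\beta,\mathbf S)=\cD(\bg_\beta,\mathbf S-\mu_m\mathbf 1)$ is a combination, with bounded coefficients, of the products $(S_i-\mu_m)(S_{i'}-\mu_m)$ with $i\ne i'$. Since $|S_i-\mu_m|\le\kappa+|\varepsilon_i|$ and the subjects are independent, its fourth moment is bounded. Hence $\E_mZ_j^2\le C\|X_j\|_m^2$, which gives \eqref{eq:var}.

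\emph{Curvature.} The functions $1$, $g$, $g^2$ and $tg'(t)$ are linearly independent. So $\phi_1(t)$ and $\sum_i\phi_i(t)t_i$ are nonzero real-analytic functions on $\R^4$. For either function $\phi$, the measure of $\{|\phi|\le x\}$ within a fixed cube tends to zero with $x$.

At an informative site, the $t_i=\beta_0\tr X_i$ have densities at most $\kappa^2$. The event $\Omega$ that all four $\gamma_0\tr X_i$ lie in $A_m$ has probability at least $c_1^4$, and it confines $t$ to a fixed cube. Therefore
\[
\E_m\{\phi(t)^21_\Omega\}\ge c .
\]
Also $|b_m|\ge c$ at such a site, because $|f_m'|\le\kappa|b_m|$.

Write $\|v\|_\bH^2=v\tr\bH v$. Apply Lemma \ref{lem:good} with any sparse unit vector orthogonal to $\gamma_0$. The second choice of $\phi$ then gives $\|\gamma_0\|_\bH\ge c$.

Now decompose $v\in\Sp(3\bar s)$ as $x\gamma_0+w$ with $w\perp\gamma_0$. If $w\neq0$, apply the lemma to $w/\|w\|$. On $\Omega$, the conditional variance of $v\tr D(\beta_0)$ given $t$ is at least $c_1\|w\|^2\phi_1(t)^2$. Hence $\|v\|_\bH\ge c\|w\|$. The triangle inequality also gives $\|v\|_\bH\ge c|x|-C\|w\|$. Since $x^2+\|w\|^2=1$, these two bounds imply $\|v\|_\bH\ge c$.
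\end{proof}

\begin{lemma}\label{lem:S}
Under the conditions of Theorem \ref{thm:sim}, the score \eqref{eq:ZS} satisfies \eqref{eq:H}--\eqref{eq:var}, with $\bH\gamma=0$.
\end{lemma}

\begin{proof}
Fix a site and write $f=f_m$. For quantities $y_I$ attached to active cells, put
\[
\langle y_I\rangle=(k\delta^\ell\eta)^{-1}\E_m\sum_{\text{active }I}y_I .
\]
Given the data of one subject, its cell is active with probability at most $Ck^\ell(\kappa b)^{\ell-1}\kappa\eta b\le C\delta^\ell\eta$. Hence $\langle1\rangle\le C$. Moreover, for any function $\chi$ of one subject's data,
\begin{equation}\label{eq:count}
\Big\langle\Big(\sum_{i\in I}|\chi_i|\Big)^r\Big\rangle\le C\,\E_m|\chi|^r,\qquad r\in\{1,2,4\}.
\end{equation}
We use this together with $|c_i|\le1$ and the Cauchy--Schwarz inequality for $\langle\cdot\rangle$.

\emph{Cancellation of the link.} Label the indices in an active cell $u_0,\ldots,u_\ell$, with $|u_0-u_1|\le\eta b$. They are almost surely distinct. Let $P$ be the polynomial of degree less than $\ell$ that interpolates $f$ at $u_1,\ldots,u_\ell$. The contrast annihilates $P$, so $|\sum_ic_if(U_i)|\le|f(u_0)-P(u_0)|$. In terms of divided differences,
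\[
f(u_0)-P(u_0)=\big(f[u_0,\ldots,u_{\ell-1}]-f[u_1,\ldots,u_\ell]\big)\prod_{j=1}^{\ell-1}(u_0-u_j).
\]
Each divided difference is a value of $f^{(\ell-1)}/(\ell-1)!$ in the cell. Using $k\ge\delta K_*/2$ and \eqref{eq:psi}, we obtain
\begin{equation}\label{eq:cancel}
\Big|\sum_{i\in I}c_if(U_i)\Big|\le\kappa\eta b^\nu\le C\psi .
\end{equation}

\emph{The pilot weights.} Let $t_B$ be the midpoint of $B$, let $P_B=\Pb_m(U\in B)\le\kappa\delta$, and put
\[
q_B=\delta^{-3}\E_m\big[|U'-U''|\,1\{U',U''\in B\}\big].
\]
Given $U'$, the event that $U''\in B$ and $|U''-U'|>P_B/(4\kappa)$ has probability at least $P_B/2$. Thus
\[
(P_B/\delta)^3/(8\kappa)\le q_B\le\kappa^2 .
\]

Let $y=f(U')-f(U'')+\varepsilon'-\varepsilon''$. Replacing $S'-S''$ by $y$ changes $\E_mw_B$ by at most $C\delta^{-2}\|\Delta\tr X\|_m$. Removing the clipping then changes it by at most $\E_m[y^21\{U',U''\in B\}]\le C\delta$. After this the errors average to zero, and $f(U')-f(U'')=f'(t_B)(U'-U'')+O(\delta^2)$ within $B$. Consequently
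\begin{equation}\label{eq:pilot}
\E_mw_B=q_Bf'(t_B)+e_B,\qquad|e_B|\le C\delta+C_\delta\|\Delta\tr X\|_m .
\end{equation}

\emph{Mean.} Let $\bH_m=\langle q_Bf'(t_B)^2D_ID_I\tr\rangle$, where $B$ is the bin containing $I$, and let $\bH=\sum_m\varpi_m\bH_m$. Since $\gamma\tr D_I=\sum_ic_iU_i=0$, we have $\bH\gamma=0$. The upper bound in \eqref{eq:H} follows from \eqref{eq:count}.

Put $y_i=f(U_i+\Delta\tr X_i)-f(U_i)$ and $y_i'=y_i-f'(t_B)\Delta\tr X_i$. Then
\[
|y_i|\le\kappa|\Delta\tr X_i|,\qquad |y_i'|\le\kappa|\Delta\tr X_i|(\delta+|\Delta\tr X_i|).
\]
The pilots are independent of the other subjects, and $\E_m(\varepsilon\mid X)=0$. Therefore
\[
v\tr(\E_mZ-\bH_m\Delta)=\Big\langle v\tr D_I\sum_{i\in I}c_i\big\{(\E_mw_B)f(U_i)+e_By_i+q_Bf'(t_B)y_i'\big\}\Big\rangle .
\]
By \eqref{eq:count}--\eqref{eq:pilot} and $|w_B|\le\delta^{-6}$, its absolute value is at most
\[
\|v\tr X\|_m\big(C_\delta\psi+C\delta\|\Delta\tr X\|_m+C_\delta\|\Delta\tr X\|_m^2\big).
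\]
Averaging over sites gives \eqref{eq:mean}.

\emph{Second moment.} Split each non-pilot $S_i$ into $\varepsilon_i$ and its conditional mean. Given the covariates and the pilots, the error terms of different cells are uncorrelated. For the mean terms, apply Cauchy--Schwarz to the at most $k$ active cells. This gives
\begin{align*}
\E_mZ_j^2&\le\frac{C_\delta}{k\eta}\Big\langle D_{I,j}^2\Big\{\Big(\sum_ic_i\varepsilon_i\Big)^2+k\eta^2b^{2\nu}+k\Big(\sum_ic_iy_i\Big)^2\Big\}\Big\rangle\\
&\le\frac{C_\delta}{k\eta}\|X_j\|_m^2\big(1+k\|\Delta\tr X\|_m^2\big),
\end{align*}
and \eqref{eq:var} follows.

\emph{Curvature.} Let $v\perp\gamma$, and consider an informative site. Put $a_I=\Pb_m(U\in I\cap A_m)$ and $a_B=\sum_{I\subset B}a_I\le P_B$. Divide $I$ into $\lceil1/\eta\rceil$ equal parts. By Cauchy--Schwarz, two given subjects fall in the same part, and in $A_m$, with probability at least $\eta a_I^2/2$.

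For $\delta\le1/(2\kappa)$, the cell $I$ is thus active with all its indices in $A_m$ with probability at least
\[
\binom k{\ell+1}(1-\kappa b)^k\,\eta a_I^{\ell+1}/2\ge c\eta(ka_I)^{\ell+1}.
\]
On this event, the conditional variance of $v\tr D_I$ given the indices is $\sum_ic_i^2V_m(U_i)\ge c_1$.

For small $\delta$, every bin meeting $A_m$ has $|f'(t_B)|\ge c_1/2$. There are at most $C/\delta$ such bins, and $\sum_Ba_B\ge c_1$. Applying Jensen's inequality first over the $k$ cells of a bin and then over the bins,
\[
v\tr\bH_mv\ge\frac c{k\delta^\ell}\sum_B\Big(\frac{a_B}\delta\Big)^3\sum_{I\subset B}(ka_I)^{\ell+1}\ge c\,\delta\sum_B\Big(\frac{a_B}\delta\Big)^{\ell+4}\ge c .
\]
This constant does not depend on $\delta$. Lemma \ref{lem:good} now gives the lower bound in \eqref{eq:H}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:match}}\label{app:match}

Let $\mathcal A_k$ be the space of functions on $[-z_*,z_*]\times\cX^k$ of the form
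\[
\sum_rc_r(z)\prod_{i\le k}u_{ri}(x_i),
\]
with measurable factors, $|u_{ri}|\le1$ and $\sum_r\sup_z|c_r(z)|<\infty$. The infimum of this last sum over all representations defines a norm. It makes $\mathcal A_k$ a Banach algebra and dominates the sup norm.

\paragraph{Truncated cardinal polynomials.} Let $\chi$ be smooth, even and nonincreasing in $|u|$, equal to $1$ for $|u|\le1$ and to $0$ for $|u|\ge2$. For $r\ge0$ put
\[
\chi_r(u)=\chi(2^ru)-\chi(2^{r+1}u),\qquad \phi_r(u)=\chi_r(u)/u=2^r\phi_0(2^ru).
\]
The $\chi_r$ are nonnegative, vanish near $0$ and for $|u|\ge2^{1-r}$, and sum to $1$ on $0<|u|\le1$.

The $j$th Fourier coefficient of $\phi_r$ on $[-\pi,\pi]$ is $\widehat\phi_0(2^{-r}j)/(2\pi)$. Since $\widehat\phi_0$ decays rapidly, these coefficients have absolute sum at most $C2^r$. By the addition formulas, $\phi_r(t_i-t_j)$ has norm at most $C2^r$ in $\mathcal A_k$.

Define
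\[
\Lambda_i(t)=\prod_{j\ne i}(t-t_j)\sum_{(r_j)}\prod_{j\ne i}\phi_{r_j}(t_i-t_j),
\]
where the sum runs over nonnegative integers $(r_j)_{j\ne i}$ with total at most $h+L$. This is a polynomial in $t$ of degree less than $L$. Its coefficients have norm at most $C_L2^hh^L$.

We have $\Lambda_i(t_j)=0$ for $j\ne i$, and
\[
\Lambda_i(t_i)=\sum_{(r_j)}\prod_{j\ne i}\chi_{r_j}(t_i-t_j)\in[0,1].
\]
If $\prod_{j\ne i}|t_i-t_j|>2^{-h}$, the restriction on the total omits no nonzero term, so $\Lambda_i(t_i)=1$.

\paragraph{Interpolation at the shifted nodes.} Put $t_i^z=t_i+\lambda za_i$. For $e\in\cE$, consider the linear system
\[
y_i+\sum_j\{\Lambda_j(t_i^z)-\Lambda_j(t_i)\}y_j=P_e(t_i)-P_e(t_i^z)-za_i,\qquad i\le k .
\]
The entries in braces have norm at most $C_Lz_*2^hh^L=C_Lc_L'$. For small $c_L'$, a Neumann series gives a unique solution. Each $y_i$ has norm at most $C_Lz_*$ in $\mathcal A_k$, and $|y_i|\le C_L|z|$ pointwise.

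Define $e'$ by $P_{e'}=P_e+\sum_jy_j\Lambda_j$. Substitution gives
\[
za_i+P_{e'}(t_i^z)-P_e(t_i)=\{\Lambda_i(t_i)-1\}y_i ,
\]
which proves (ii). The coordinates of $e'-e$ are symmetric in $x_1,\ldots,x_k$ and have norm at most $C_Lc_L'$.

\paragraph{From shifts to weights.} Let $(\mathcal L_e)_{e\in\cE}$ be the tensor-product Lagrange polynomials of the grid, and put
\[
W_e^{(k)}(z,x)=\sum_{\tilde e\in\cE}\{\mathcal L_e(\tilde e')-\mathcal L_e(\tilde e)\}.
\]
These functions are symmetric and sum to zero over $e$. Since $\mathcal A_k$ is a Banach algebra, they have norm at most $C_Lc_L'$. Interpolation on $\cE$ is exact for polynomials of degree at most $L$, so
\[
\sum_e(1+W_e^{(k)})\Phi(e)=\sum_e\Phi(e').
\]
To prove (i), it therefore suffices to arrange that, for all $k\le L$ and $e_0\in\cE$,
\begin{equation}\label{eq:target}
\E\Big[1\{e=e_0\}\prod_{i\le k}q(x_i)\Big]=\frac{1+W_{e_0}^{(k)}(z,x)}{|\cE|}\,\E\prod_{i\le k}q(x_i).
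\end{equation}

\paragraph{A signed representation.} By polarization, the symmetrization of $\prod_{i\le k}u_i(x_i)$ equals
\[
\frac{k^k}{2^kk!}\sum_{\sigma\in\{\pm1\}^k}\sigma_1\cdots\sigma_k\prod_{i\le k}u_\sigma(x_i),\qquad u_\sigma=\frac1k\sum_j\sigma_ju_j .
\]
Thus $W_e^{(k)}$ is a sum of terms $c(z)\prod_{i\le k}u(x_i)$ with $|u|\le1$, and the suprema of the coefficients sum to at most $C_Lc_L'$.

For such a $u$ and any $q:\cX\to[1,3]$, consider
\[
\prod_{i\le j}\{v_1+v_2\,q(x_i)u(x_i)\},\qquad j\le L .
\]
This polynomial in $(v_1,v_2)$ is homogeneous of degree $j$. Its coefficient of $v_1^0v_2^k$ is $\prod_{i\le k}q(x_i)u(x_i)$ if $j=k$, and zero otherwise. That coefficient is a fixed linear combination of the values on an $(L+1)\times(L+1)$ grid in $[3/2,5/2]\times[0,1/6]$. For points of this grid, $v_1+v_2qu$ again takes values in $[1,3]$.

Collecting all terms over $e$ and $k$, we obtain countably many maps $\mathcal T_r:q\mapsto v_1+v_2qu$, not depending on $z$, and coefficients $c_{e,r}(z)$ such that
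\begin{equation}\label{eq:signed}
\sum_rc_{e,r}(z)\prod_{i\le k}(\mathcal T_rq)(x_i)=W_e^{(k)}(z,x)\prod_{i\le k}q(x_i),\qquad1\le k\le L .
\end{equation}
Subtracting the average over $e$ preserves \eqref{eq:signed}, so we may assume $\sum_ec_{e,r}=0$. Put $\bar c_r=\sup_{e,z}|c_{e,r}(z)|$ and discard the indices with $\bar c_r=0$. For small $c_L'$, we have $\sum_r\bar c_r\le1/2$.

\paragraph{A positive prior.} Draw a finite word $(r_1,\ldots,r_j)$, $j\ge0$, with probability proportional to $\bar c_{r_1}\cdots\bar c_{r_j}$. Set
\[
q=\mathcal T_{r_j}\cdots\mathcal T_{r_1}1 .
\]
This defines $\Pi$, which does not depend on $z$. Given the word, draw $e$ with probability
\[
|\cE|^{-1}\{1+c_{e,r_j}(z)/\bar c_{r_j}\},
\]
or uniformly if the word is empty. This defines $\Pi_z$.

Appending the letter $r$ to a word multiplies its probability by $\bar c_r$. Summing over the last letter therefore gives
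\[
|\cE|\,\E\Big[1\{e=e_0\}\prod_iq(x_i)\Big]=\E\prod_iq(x_i)+\E\sum_rc_{e_0,r}(z)\prod_i(\mathcal T_rq)(x_i).
\]
By \eqref{eq:signed}, this is \eqref{eq:target}. \qed

\section{Justification of Assumptions \ref{a:lab}--\ref{a:curv}}\label{app:just}

Suppose that the hypotheses of \citet[Theorem 2]{sash} hold. Move the $n\ll N_1$ labeled subjects from site $1$ to site $0$, and take $\rho$ equal to the left side of \eqref{eq:rho}. Their Assumption 1 gives $\rho\lesssim\{d/(n\beta_{01}^2)\}^{1/2}\to0$ and, in our normalization, $|\gamma_{01}|\ge c$. Their Assumptions 1, 2(a) and 4 give our Assumptions \ref{a:lab}--\ref{a:mom} with $\nu=3$.

Let $\gamma\in\Gamma$. Then $\gamma/\gamma_1$ is within $C\rho$ of $\gamma_0/\gamma_{01}$ in $\ell_2$, and within $C\sqrt s\rho$ in $\ell_1$. It therefore lies in their local neighborhood, whose constant is taken sufficiently large. Their Assumption 2(b) then bounds the density of $U=\gamma\tr X$.

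For a unit vector $v\perp\gamma$, put $w=v-(v_1/\gamma_1)\gamma$. We have $w_1=0$, $1\le\|w\|\le C$ and $\Var_m(v\tr X\mid U)=\Var_m(w\tr X\mid U)$. The function $\mu(t)=\E_m(w\tr X\mid U=t)$ is Lipschitz by their Assumption 6, which we read, as their proofs do, as a derivative bound at every point.

With $U_0=\gamma_0\tr X$, the Lipschitz bounds on $\mu$ and $f_m'$ and the sub-Gaussian design give
\[
\big\|f_m'(U)\{w\tr X-\mu(U)\}\big\|_{L^2(\Pb_m)}\ge\big\|f_m'(U_0)\{w\tr X-\mu(U_0)\}\big\|_{L^2(\Pb_m)}-C\rho .
\]
The square of the norm on the right is at least $\E_m\{f_m'(U_0)^2\Var_m(w\tr X\mid U_0)\}$, which their Assumption 5 bounds below. Hence Assumption \ref{a:curv} holds for small $\rho$.

\end{document}
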